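\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\st}{\,:\,}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Flt}{Flt}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{\bf Optimal transformations for maximal quadratic-free sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maximal quadratic-free sets generate intersection cuts for non-convex quadratic constraints. The construction of Mu\~noz and Serrano transforms the constraint into $\|x\|\le\|y\|$, with $x\in\RR^n$ and $y\in\RR^m$, and then builds a second-order cone. They left open the role of the transformation, for which there are infinitely many choices. We show that choosing the cone that gives the best bound has a hidden convex structure: the cones containing a given set form a geodesically convex subset of a pseudo-Riemannian symmetric space. Every local optimum is global, and an interior-point method solves the problem in polynomially many Newton steps. We then prove a flatness theorem that compares these cones with all quadratic-free sets. Every convex set that is free for $\|x\|\le\kappa\|y\|$ and has non-empty interior lies in one of them, with $\kappa=O(\sqrt{\min\{n,m\}\ln(n+m)})$. This factor is always optimal up to the logarithmic term, and optimal up to a constant in a wide range. With a fixed transformation, no finite factor is possible.
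\end{abstract}

\section{Introduction}

A separation routine usually has infinitely many cutting planes at its disposal, and it has to pick one. For intersection cuts \cite{Tuy,Balas}, this means picking an \emph{$S$-free set}, that is, a convex set with no point of the feasible region $S$ in its interior.

Suppose that a vertex of an LP relaxation violates a quadratic inequality. After homogenizing and diagonalizing, the inequality describes
\[
  S=\{(x,y)\in\RR^{n}\times\RR^{m}\st \|x\|\le\|y\|\}.
\]
Mu\~noz and Serrano \cite[Section 3]{MS} proved that, for every unit vector $\lambda$, the cone
\[
  C_\lambda=\{(x,y)\st \lambda^\T x\ge\|y\|\}
\]
is maximal $S$-free. They also discovered that the set one obtains depends on the diagonalization, and asked what role this choice plays \cite[Sections 6 and 7]{MS}.

Two diagonalizations differ by an element $T$ of the indefinite orthogonal group $O(n,m)$. The construction therefore offers a non-compact family of maximal $S$-free sets $T^{-1}(C_\lambda)$. Maximality cannot tell them apart, although their cuts can differ by an arbitrarily large factor. We address two questions. Can the best member of the family be found efficiently? And how does it compare with the best of \emph{all} $S$-free sets?

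\subsection{Literature review}

The cuts of \cite{MS} were implemented and strengthened by Chmiela, Mu\~noz and Serrano \cite{CMS}, with a transformation fixed by an eigendecomposition. Mu\~noz, Paat and Serrano characterized all maximal quadratic-free sets through non-expansive maps between spheres, first for homogeneous quadratics \cite{MPS1} and recently in general \cite{MPS2}. These results describe an infinite-dimensional family, but do not select a member of it. We know of no earlier algorithm that optimizes over transformations, and of no bound on the loss caused by using only the sets of \cite{MS}.

In integer programming, the strength of families of lattice-free sets is well studied, see Averkov, Basu and Paat \cite{ABP}. A basic tool there is the flatness theorem \cite{KL}: every full-dimensional lattice-free convex set lies in a slab of bounded lattice width. Our Theorem~\ref{thm:flat} is a quadratic counterpart. It is also related to bounds on affine policies in robust optimization \cite{BG}.

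Cuts can also be obtained in a lifted space, from outer-product-free sets \cite{BCM} or, as Qu, Zeng and Lou do for concave problems, from doubly nonnegative relaxations \cite{QZL}. A relaxation of the latter kind can certify the cuts considered here, and possibly stronger ones, but it returns neither a transformation nor a maximal $S$-free set.

Polynomial algorithms based on geodesic convexity are known on Riemannian manifolds of non-positive curvature \cite{AGLOW,HNW}. In our space the invariant metric is indefinite, so these results do not apply. We adapt the method of analytic centers for fractional problems \cite{Nem}, using an estimate that mixes ordinary self-concordance with the variant of Bach \cite{Bach}. The flatness proof uses random signs as in \cite{NRT} and sampling by Lewis weights as in \cite{CP}.

\subsection{Contribution}

We first show that two cones of the family with a common interior point are joined by a geodesic along which every cone contains their intersection (Theorem~\ref{thm:convex}). Hence the bound given by the cut has no spurious local optima. We then turn this into an algorithm that finds the best transformation, up to a tolerance $\varepsilon$, in a number of Newton steps polynomial in the input size and $\ln(1/\varepsilon)$ (Theorem~\ref{thm:algorithm}).

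Our other main result determines, up to a logarithmic term, how much the constraint must be relaxed for the family to dominate all valid cuts with non-negative coefficients (Theorem~\ref{thm:flat}).

For a homogeneous quadratic, the cones $T^{-1}(C_\lambda)$ are all the sets produced in \cite{MS}. For a non-homogeneous one, \cite[Section 5]{MS} slices these cones and then enlarges the slices. Our results apply to both, but the algorithm optimizes before the enlargement. We do not know how to optimize exactly over the enlarged sets. We prove that enlarging is worth at most an absolute constant in $\kappa$ (Proposition~\ref{prop:nonhomo}).

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_*$ for the nuclear norm. For $v=(x,y)$ let $q(v)=\|x\|^2-\|y\|^2$, with bilinear form $q(v,v')$. The group $O(n,m)$ consists of the linear maps preserving $q$. We assume $n\ge2$ and $m\ge1$, since the other cases are elementary.

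On $\RR^{1+m}$ we write $w=(w_0,\bar w)$ and $[w,w']=w_0w_0'-\bar w^\T\bar w'=w^\T Jw'$. The Lorentz cone is $\LL=\{w\st w_0\ge\|\bar w\|\}$, and $\psi(w)=\sqrt{[w,w]}$ for $w\in\LL$.

\subsection{Outline}

Section~\ref{sec:prelim} states the selection problem. Section~\ref{sec:convex} establishes its convexity and Section~\ref{sec:algorithm} solves it. The flatness theorem is in Section~\ref{sec:flat}, and open questions are in Section~\ref{sec:summary}. Two technical proofs are deferred to the appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{The family of cones}

Every $\lambda$ can be rotated to the last coordinate vector, so we absorb it into $T$. Given $T\in O(n,m)$, write $Tv=(p,w)\in\RR^{n-1}\times\RR^{1+m}$, so that $q(v)=\|p\|^2+[w,w]$. We define
\[
  C_T=\{v\st w\in\LL\},\qquad N_T=\{v\st w=0\},\qquad \psi_T(v)=\psi(w)\ \text{ for } v\in C_T.
\]
A point of $C_T$ is interior exactly when $\psi_T(v)>0$. By Sylvester's law of inertia, the spaces $N_T$ are all the $(n-1)$-dimensional subspaces on which $q$ is positive definite. Moreover, $[w,w]$ is the value of $q$ on the component of $v$ that is $q$-orthogonal to $N_T$. Thus $N_T=N_{T'}$ implies $C_T=\pm C_{T'}$, and $\psi_T$ depends only on $C_T$.

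We use the reverse Cauchy--Schwarz and triangle inequalities: for $w,w'\in\LL$,
\begin{equation}\label{eq:reverse}
  [w,w']\ge\psi(w)\psi(w'),\qquad \psi(w+w')\ge\psi(w)+\psi(w').
\end{equation}
For $w\in\inte\LL$, let $\hat w=w/\psi(w)$ and $|b|_w^2=2[\hat w,b]^2-[b,b]$. This is the Euclidean norm in a Lorentz basis whose first vector is $\hat w$. Therefore
\begin{equation}\label{eq:local}
  \big|[b,b']\big|\le|b|_w|b'|_w,\qquad |b|_w\le\sqrt2\,[\hat w,b]\ \text{ if } b\in\LL.
\end{equation}

\subsection{The selection problem}

Let $v^0$ and $r^1,\dots,r^k$ be the images in $\RR^{n+m}$ of the apex and the rays of a simplicial conic relaxation. These vectors span $\RR^{n+m}$, and $q(v^0)>0$. We look for inequalities valid for
\begin{equation}\label{eq:corner}
  \Big\{u\in\RR^k_+\st v^0+\sum_j u_jr^j\in S\Big\}.
\end{equation}
If $v^0\in\inte C_T$, the intersection cut of $C_T$ is
\[
  \sum_j\mu_j(T)\,u_j\ge1,\qquad \mu_j(T)=\min\{\mu\ge0\st \mu v^0+r^j\in C_T\}.
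\]
We assume that the reduced costs are positive, and scale the rays so that the objective is $\sum_ju_j$. The cut then proves the bound $1/\mu(T)$, where $\mu(T)=\max_j\mu_j(T)$. The problem is
\begin{equation}\label{eq:problem}
  \inf\{\mu(T)\st T\in O(n,m),\ v^0\in\inte C_T\}.
\end{equation}
With other scalings of the rays, the same problem asks whether a prescribed inequality with positive coefficients is dominated by a cut of the family.

\begin{example}
Let $n=2$, $m=1$, $K\ge1$ and
\[
  v^0=(1,0,0),\qquad r^1=-r^2=(0,K,K),\qquad r^3=(0,-1/K,1/K).
\]
Then \eqref{eq:corner} is described by $4(u_1-u_2)u_3\ge1$, and the minimum of $u_1+u_2+u_3$ is $1$. If $\mu v^0\pm r^1\in C_\lambda$, adding the two inequalities gives $\mu\ge K$. Hence in these coordinates no $\lambda$ proves a bound above $1/K$. However, some element of $O(2,1)$ fixes $v^0$ and sends $r^1,r^3$ to $(0,1,1),(0,-1,1)$. After applying it, $\lambda=(1,0)$ proves the exact bound $1$.
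\end{example}

\section{The hidden convexity of transformations}\label{sec:convex}

Rotating $p$, or applying a Lorentz transformation that preserves $\LL$ to $w$, does not change $C_T$. The relevant motions are those that mix $p$ and $w$.

\begin{definition}
Let $D\in\RR^{(1+m)\times(n-1)}$ and $D^*=D^\T J$. The \emph{geodesic} from $T$ in direction $D$ is
\[
  T_t=\exp\left(t\begin{pmatrix}0&-D^*\\ D&0\end{pmatrix}\right)T.
\]
We let $\nu(D)$ be the smallest $\nu\ge0$ with $D^*D\succeq-\nu^2I$.
\end{definition}

Equivalently, $(p(t),w(t))=T_tv$ solves
\begin{equation}\label{eq:flow}
  p'=-D^*w,\qquad w'=Dp.
\end{equation}
Since $[Dp,w]=p^\T D^*w$, this flow preserves $\|p\|^2+[w,w]$, and so $T_t\in O(n,m)$. The name comes from the symmetric space $O(n,m)/(O(n-1)\times O(1,m))$ with its indefinite metric $\tr D^*D$. We will not need any differential geometry.

\begin{theorem}\label{thm:convex}
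Suppose that $C_T$ and $C_{T'}$ have a common interior point. Then there is a direction $D$ such that the geodesic from $T$ satisfies the following.
\begin{enumerate}
\item[(i)] $C_{T_1}=C_{T'}$.
\item[(ii)] For all $v\in C_T\cap C_{T'}$ and $t\in[0,1]$, we have $v\in C_{T_t}$ and
\[
  \psi_{T_t}(v)\ge(1-t)\psi_T(v)+t\,\psi_{T'}(v).
\]
\item[(iii)] $\cosh\nu(D)\le\max\{\|e\|\,\|e'\|\st e\in N_T,\ e'\in N_{T'},\ q(e)=q(e')=1\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We work in the coordinates $(p,w)$ given by $T$.

\emph{The direction.} The form $q$ is an inner product on $N_{T'}$. Take a singular value decomposition of the map $N_{T'}\to\RR^{n-1}$, $(p,w)\mapsto p$. It gives an orthonormal basis $e_1,\dots,e_{n-1}$ of $\RR^{n-1}$ and a $q$-orthonormal basis $(\alpha_je_j,b_j)$ of $N_{T'}$, with $\alpha_j\ge0$. Hence $[b_i,b_j]=0$ for $i\ne j$, and $[b_j,b_j]=1-\alpha_j^2$. As $[\cdot,\cdot]$ has one positive eigenvalue, at most one $\alpha_j$ is less than $1$.

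Write $\alpha_j=\cos\theta_j$, where $\theta_j\in(0,\pi/2]$ if $\alpha_j<1$, and $\theta_j$ is zero or purely imaginary otherwise. Quotients at $\theta_j=0$ are read as limits. Define the real matrix $D$ by
\[
  De_j=-\frac{\theta_j}{\sin\theta_j}\,b_j.
\]
Then $D^*De_j=\theta_j^2e_j$ and $D^*b_j=-\theta_j\sin\theta_j\,e_j$. It follows that
\[
  t\mapsto\Big(\cos((1-t)\theta_j)\,e_j,\ \frac{\sin((1-t)\theta_j)}{\sin\theta_j}\,b_j\Big)
\]
solves \eqref{eq:flow}. This curve goes from $(\alpha_je_j,b_j)$ to $(e_j,0)$. Thus $N_{T_1}=N_{T'}$ and $C_{T_1}=\pm C_{T'}$.

\emph{The sign.} Assume first that all $\alpha_j\ge1$. Then $[\cdot,\cdot]$ is non-positive on the range of $D$, which therefore misses $\inte\LL$. By separation, some non-zero $h\in\LL$ satisfies $[h,Dp]=0$ for all $p$. So $[h,w(t)]$ is constant along \eqref{eq:flow}. For a common interior point this constant is positive, which rules out $w(1)\in-\LL$. Hence $C_{T_1}=C_{T'}$.

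Now assume that $\alpha_1<1$. The form $q$ is positive definite on the plane spanned by $(e_1,0)$ and $(0,b_1)$, and the flow rotates this plane at angular speed $\theta_1$. If the sign is wrong, multiply $De_1$ by $(\theta_1-\pi)/\theta_1$. This composes the time-one map with $-I$ on the plane, and leaves it unchanged on the $q$-orthogonal complement. Its effect on $w(1)$ is the reflection along $b_1$, which exchanges $\LL$ and $-\LL$. So the sign is corrected, and (i) holds.

In all cases the eigenvalues of $D^*D$ are less than $\pi^2$. The negative ones are the $\theta_j^2$ with $\cosh|\theta_j|=\alpha_j>1$. Each $\alpha_j$ is a value $q(e,e')\le\|e\|\|e'\|$, and $\|e\|,\|e'\|\ge1$. This proves (iii).

\emph{The inequality.} Let $G=DD^*$, whose eigenvalues are real and less than $\pi^2$. By \eqref{eq:flow}, $w''=-Gw$. A solution of this equation is determined by $w(0)$ and $w(1)$, because $\sin\sqrt z/\sqrt z$ does not vanish on the spectrum of $G$. Therefore
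\begin{equation}\label{eq:interpolation}
  w(t)=f_{1-t}(G)\,w(0)+f_t(G)\,w(1),\qquad f_t(z)=\frac{\sin(t\sqrt z)}{\sin\sqrt z},
\end{equation}
where $f_t$ is holomorphic near that spectrum. We claim that
\[
  f_t(G)\,w\in\LL\quad\text{and}\quad\psi(f_t(G)\,w)\ge t\,\psi(w)\qquad\text{for all } w\in\LL,\ t\in[0,1].
\]
By continuity, we may replace $G$ by $PJ$, where $P=DD^\T+\delta I$ and $\delta>0$ is small. Diagonalizing the forms $P^{-1}$ and $J$ simultaneously gives a Lorentz basis of eigenvectors of $PJ$. If $PJh=zh$, then $[h,h]=z\,h^\T P^{-1}h$. So the first basis vector has an eigenvalue $z_0\in(0,\pi^2)$ and the others have eigenvalues $z_i<0$. Concavity of $\sin$ on $[0,\pi]$ and convexity of $\sinh$ on $\RR_+$ give
\[
  f_t(z_0)\ge t\ge f_t(z_i)\ge0,
\]
and the claim follows. Together with \eqref{eq:interpolation} and \eqref{eq:reverse}, it proves (ii).
\end{proof}

\begin{corollary}
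Every local minimizer of \eqref{eq:problem} is a global minimizer.
\end{corollary}

\begin{proof}
Suppose that $\mu(T')<\mu(T)$. The points $v^0$ and $\mu(T)v^0+r^j$ lie in $C_T\cap\inte C_{T'}$. By Theorem~\ref{thm:convex}, they lie in $\inte C_{T_t}$ for all $t\in(0,1]$. Thus $\mu(T_t)<\mu(T)$ for these $t$.
\end{proof}

\section{Computing the best transformation}\label{sec:algorithm}

The absence of spurious local optima does not by itself give an efficient algorithm. For this we need a well-behaved barrier.

Given $\mu$, let $v^j=\mu v^0+r^j$ for $j\ge1$. We call $(T,\mu)$ \emph{feasible} if $v^0,\dots,v^k\in\inte C_T$, and \emph{$\varepsilon$-feasible} if, in addition, $\psi_T(v^j)\ge\varepsilon$ for $j=0,\dots,k$. By \eqref{eq:reverse}, both properties persist when $\mu$ increases. The value of \eqref{eq:problem} is the infimum of $\mu\ge0$ over feasible pairs, and each such pair is $\varepsilon$-feasible for some $\varepsilon>0$.

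To measure the input, let $M\ge2$ be an upper bound on $k$, $1/\varepsilon$, $\|v^0\|$, all $\|r^j\|$, $1/q(v^0)$, and the inverse of the $(n+m)$-th singular value of $(v^0,r^1,\dots,r^k)$. Thus $\ln M$ plays the role of the encoding length.

\subsection{The barrier}

For a feasible pair, write $Tv^j=(p^j,w^j)$ and $\psi_j=\psi(w^j)$, and define
\[
  F(T,\mu)=-\sum_{j=0}^k\ln\psi_j.
\]
Its derivatives along a geodesic are given by the next lemma, proved in the appendix.

\begin{lemma}\label{lem:derivatives}
Let $(p,w)$ solve \eqref{eq:flow} with $w\in\inte\LL$. Put $\varphi=-\ln\psi(w)$, $a=D^*\hat w$ and $b=Dp/\psi(w)$. Then
\[
  \varphi'=-[\hat w,b],\qquad \varphi''=\|a\|^2+|b|_w^2,\qquad |\varphi'''|\le\big(6\sqrt{\varphi''}+2\nu(D)\big)\varphi''.
\]
\end{lemma}

Fix a feasible pair and a direction $D$. Throughout this section, $f(t)=F(T_t,\mu)$, $\sigma=\sqrt{f''(0)}$ and $\nu=\nu(D)$.

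\begin{lemma}\label{lem:stable}
Let $s>0$ with $s\ge\max\{\sigma,\nu\}$. For $0\le t\le1/(11s)$, the pair $(T_t,\mu)$ is feasible and $\sigma^2/4\le f''(t)\le4\sigma^2$.
\end{lemma}

\begin{proof}
As long as the pair is feasible and $f''\le4s^2$, Lemma~\ref{lem:derivatives} gives $|f'''|\le14sf''$. By Gronwall's inequality, $f''$ then stays within a factor $e^{14/11}<4$ of $\sigma^2$. So the bound on $f''$ persists and $f$ stays bounded. Since $\psi_j\le\|v^j\|$ for every $j$, none of the $\psi_j$ can reach $0$.
\end{proof}

The Hessian does not control $\nu$, so we add a term to it. Let
\[
  \|D\|_{T,\mu}^2=\sigma^2+\sum_{l=1}^{n-1}|De_l|_{w^0}^2,
\]
where $e_l$ are the coordinate vectors. This is a positive definite quadratic form in $D$. The sum is at least $\nu^2$ by \eqref{eq:local}. It also equals $2\|D^*\hat w^0\|^2-\tr D^*D$, which is at most $2\sigma^2+n\nu^2$. Hence
\begin{equation}\label{eq:norm}
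  \max\{\sigma,\nu\}\le\|D\|_{T,\mu}\le2\sigma+\sqrt n\,\nu.
\end{equation}
The next lemma shows that the extra term is never too large. Put $\mu^{\max}=5M^3$ and $R=21\sqrt n\ln M$.

\begin{lemma}\label{lem:diameter}
If $(T,\mu)$ and $(T',\mu)$ are feasible and $0\le\mu\le\mu^{\max}$, then the direction of Theorem~\ref{thm:convex} satisfies $\sqrt n\,\nu\le R$.
\end{lemma}

\begin{proof}
Let $e\in N_T$ with $q(e)=1$. Every $v\in C_T$ satisfies $q(e,v)^2\le\|p\|^2\le q(v)\le\|v\|^2$. Applied to $v^0,\dots,v^k$, this bounds $|q(e,v^0)|$ and each $|q(e,r^j)|$ by $11M^4$. The assumption on the singular value gives $\|e\|\le11M^5\sqrt{k+1}\le M^{10}$. The same holds for $T'$, so $\cosh\nu\le M^{20}$ and $\nu\le21\ln M$.
\end{proof}

\subsection{The algorithm}

Let $c=1/(2000R)$ and $\gamma=c/(16R)$. Write $v^0=(x^0,y^0)$. Start with $\mu=\mu^{\max}$ and with a rotation $T$ of the $x$-space for which $C_T=C_\lambda$, $\lambda=x^0/\|x^0\|$. Then repeat the following.

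\begin{description}
\item[Newton step.] Find $D$ minimizing $f'(0)$ subject to $\|D\|_{T,\mu}\le\gamma/4$. If $f'(0)<-\gamma^2/4$, replace $T$ by $T_1$ and begin a new iteration.
\item[Level step.] Otherwise, choose $\Delta>0$ so that the numbers $\delta_j=\Delta[w^0,w^j]/\psi_j^2$, $j=1,\dots,k$, sum to $c$. If $\mu\le\Delta$ or $F(T,\mu)\ge(k+1)\ln(1/\varepsilon)$, stop and return $T$. Else replace $\mu$ by $\mu-\Delta$.
\end{description}

An iteration solves one linear system in $(n-1)(m+1)$ unknowns and evaluates at most one matrix exponential. We count iterations and do not analyze rounding errors. The key point is that a level step raises the barrier by an amount that no later Newton step can recover.

\begin{lemma}\label{lem:level}
At a level step, $(T,\mu-\Delta)$ is feasible and $F(T,\mu-\Delta)\le F(T,\mu)+2c$. Moreover, every feasible pair $(T',\mu-\Delta)$ satisfies
\[
  F(T',\mu-\Delta)\ge F(T,\mu)+c/4.
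\]
\end{lemma}

\begin{proof}
For $j\ge1$, the step replaces $(p^j,w^j)$ by $(\tilde p^j,\tilde w^j)=(p^j-\Delta p^0,w^j-\Delta w^0)$. By \eqref{eq:reverse}, $\Delta\psi_0\le\delta_j\psi_j$, and so
\begin{equation}\label{eq:shrink}
  1-2\delta_j\le[\tilde w^j,\tilde w^j]/\psi_j^2\le(1-\delta_j)^2.
\end{equation}
The lower bound is positive, also for all shorter steps. Thus $(T,\mu-\Delta)$ is feasible, and $F$ grows by an amount between $c$ and $2c$.

Let $D$ be the direction of Theorem~\ref{thm:convex} from $T$ to $T'$. Both $f(t)$ and $\tilde f(t)=F(T_t,\mu-\Delta)$ are finite and convex on $[0,1]$, by that theorem and Lemma~\ref{lem:derivatives}. Since no Newton step was taken, \eqref{eq:norm} and Lemma~\ref{lem:diameter} give
\[
  |f'(0)|\le\gamma\|D\|_{T,\mu}\le\gamma(2\sigma+R).
\]

\emph{Case 1: $\sigma\ge1/8$.} Apply Lemma~\ref{lem:stable} with $s=\sigma+R$, noting that $1\le s\le9R\sigma$. We get
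\[
  f(1)-f(0)-f'(0)=\int_0^1(1-t)f''(t)\,dt\ge\frac{10}{11}\cdot\frac1{11s}\cdot\frac{\sigma^2}4\ge\frac{\sigma}{450R}.
\]
Also, $|f'(0)|\le10\gamma R\sigma=\sigma/(3200R)$. Hence $\tilde f(1)\ge f(1)\ge f(0)+c/4$.

\emph{Case 2: $\sigma<1/8$.} We compare $\tilde f'(0)$ and $f'(0)$ term by term. Lemma~\ref{lem:derivatives} gives $|Dp^j|_{w^j}\le\sigma\psi_j$ for $j=0,\dots,k$. By \eqref{eq:local}, for $j\ge1$,
\begin{gather*}
  \big|[w^j,Dp^j]\big|\le\sigma\psi_j^2,\qquad \Delta^2\big|[w^0,Dp^0]\big|\le\delta_j^2\sigma\psi_j^2,\\
  \Delta\big|[w^0,Dp^j]\big|\le\sqrt2\,\delta_j\sigma\psi_j^2,\qquad \Delta\big|[w^j,Dp^0]\big|\le\sqrt2\,\delta_j\sigma\psi_j^2.
\end{gather*}
Combining these with \eqref{eq:shrink},
\[
  \left|\frac{[\tilde w^j,D\tilde p^j]}{[\tilde w^j,\tilde w^j]}-\frac{[w^j,Dp^j]}{[w^j,w^j]}\right|
  \le\frac{2\sqrt2\,\delta_j+\delta_j^2+2\delta_j}{1-2\delta_j}\,\sigma\le5\delta_j\sigma.
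\]
Summing over $j$ yields $|\tilde f'(0)-f'(0)|\le5c/8$. Furthermore, $|f'(0)|\le2\gamma R=c/8$. By convexity,
\[
  \tilde f(1)\ge\tilde f(0)+\tilde f'(0)\ge f(0)+c-\tfrac34c.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:algorithm}
The algorithm stops after $O(kn^2\ln^5M)$ iterations. It returns $T$ with $v^0\in\inte C_T$ such that $\mu(T)\le\mu'$ for every $\varepsilon$-feasible pair $(T',\mu')$ with $\mu'\ge0$.
\end{theorem}

\begin{proof}
For the initial $\lambda$, the superadditive function $\lambda^\T x-\|y\|$ is at least $1/(2M^2)$ at $v^0$ and at least $-2M$ at each $r^j$. Hence $4M^3v^0+r^j\in C_\lambda$. The initial pair is therefore feasible, with all $\psi_j\ge\psi_0\ge1/M$ and so $F\le(k+1)\ln M$. At all times $\psi_j\le\|v^j\|\le6M^4$, which gives $F\ge-(k+1)\ln(6M^4)$.

By \eqref{eq:norm} and Lemma~\ref{lem:stable} with $s=\gamma/4$, a Newton step keeps feasibility and changes $F$ by at most $f'(0)+2\sigma^2\le-\gamma^2/8$. By Lemma~\ref{lem:level}, the value of $F$ grows by at least $c/4$ from the start of one level step to the start of the next. In view of the stopping rule, there are $O(k\ln M/c)$ level steps. Together they add $O(k\ln M)$ to $F$. So the number of Newton steps is $O(k\ln M/\gamma^2)=O(kn^2\ln^5M)$.

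At termination, $\mu(T)\le\max\{\mu-\Delta,0\}$. If $\mu\le\Delta$ we are done. Otherwise, suppose that $(T',\mu')$ is $\varepsilon$-feasible with $\mu'\le\mu-\Delta$. Then $F(T',\mu-\Delta)\le(k+1)\ln(1/\varepsilon)\le F(T,\mu)$, contradicting Lemma~\ref{lem:level}.
\end{proof}

\begin{remark}
At a minimizer of $F(\cdot,\mu)$ we have $\sum_jw^j(p^j)^\T/\psi_j^2=0$. So $\sum_jv^j(v^j)^\T/\psi_j^2$ is block diagonal in the coordinates $(p,w)$, and it can be made diagonal without changing $C_T$. In other words, the algorithm is looking for an eigendecomposition of the quadratic, taken after whitening a suitably weighted set of intersection points.
\end{remark}

\section{A flatness theorem for quadratic-free sets}\label{sec:flat}

We now compare the best $C_T$ with arbitrary $S$-free sets. One cannot expect the optimal value over \eqref{eq:corner} to be efficiently approximable within any factor. Indeed, $1+u^\T Au\le0$ has no solution $u\ge0$ exactly when $A$ is copositive, which is co-NP-complete to decide \cite{MK}. We therefore measure the loss in the constraint. For $\kappa\ge1$, let
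\[
  S_\kappa=\{(x,y)\st\|x\|\le\kappa\|y\|\}\supseteq S.
\]

\begin{definition}
The \emph{flatness constant} $\Flt(n,m)$ is the infimum of all $\kappa\ge1$ such that every full-dimensional $S_\kappa$-free convex set is contained in some $C_T$.
\end{definition}

A compact convex set disjoint from $S_\kappa$ has an $S_\kappa$-free convex neighborhood. If $\kappa>\Flt(n,m)$, it thus lies in the interior of some $C_T$. We use this repeatedly.

\begin{remark}
Without transformations, the constant would be infinite already for $n=2$, $m=1$. The segment between $(\frac12,2\kappa,1)$ and $(\frac12,-2\kappa,-1)$ misses $S_\kappa$, but a cone $C_\lambda$ containing it would need $\lambda_1\ge2$.
\end{remark}

\begin{theorem}\label{thm:flat}
For all $n\ge2$ and $m\ge1$,
\[
  \sqrt{\min\{n,m\}}\le\Flt(n,m)\le O\Big(\sqrt{\min\{n,m\}\ln(n+m)}\Big).
\]
Furthermore, if $m$ is large enough and $m^4\le n+m\le e^m$, then
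\[
  \Flt(n,m)\ge\tfrac1{12}\sqrt{m\ln(n+m)}.
\]
\end{theorem}

\begin{corollary}
Let $z(\kappa)=\inf\{\sum_ju_j\st u\ge0,\ v^0+\sum_ju_jr^j\in S_\kappa\}$. If $\kappa>\Flt(n,m)$, then
\[
  z(\kappa)\le\sup_T\,1/\mu(T)\le z(1).
\]
\end{corollary}

\begin{proof}
For $0<t<z(\kappa)$, the convex hull of $v^0$ and the points $v^0+tr^j$ misses $S_\kappa$. So it lies in some $\inte C_T$, and $\mu(T)\le1/t$. The second inequality is the validity of the cut.
\end{proof}

The middle term does not depend on the initial diagonalization. The guarantee therefore holds for all of them at once, including those with $y^0=0$, for which $v^0\notin S_\kappa$ whatever $\kappa$ is.

\subsection{The upper bound}

The plan is to show that, on a free set, $y$ is close to a linear function of $x$. The following lemma explains why this suffices.

\begin{lemma}\label{lem:soc}
If $\lambda\ne0$ and $\|\lambda\|+\|A\|<1$, then $K=\{(x,y)\st\|y-Ax\|\le\lambda^\T x\}$ is contained in some $C_T$.
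\end{lemma}

\begin{proof}
The form $q$ is positive on $K\setminus\{0\}$. The lineality space of $K$ is $\{(x,Ax)\st\lambda^\T x=0\}$, which has dimension $n-1$ and so equals $N_T$ for some $T$. Then $TK=\RR^{n-1}\times W$ for a pointed convex cone $W$, and $[w,w]>0$ on $W\setminus\{0\}$. This set is connected, so it lies in $\LL$ or in $-\LL$. Replace $T$ by $-T$ if necessary.
\end{proof}

The linear function comes from a vector-valued version of the Hahn--Banach theorem, which we prove in the appendix.

\begin{proposition}\label{prop:linear}
Let $(x_i,y_i)\in\RR^n\times\RR^m$, $i=1,\dots,k$, satisfy $\|\sum_if_iy_i\|\le\|\sum_if_ix_i\|$ for all $f\ge0$. Then there are $\lambda$ and $A$ with $\|\lambda\|,\|A\|\le\rho$ and
\[
  \|y_i-Ax_i\|\le\lambda^\T x_i\qquad\text{for all } i,
\]
where $\rho=O(\sqrt{\min\{n,m\}\ln2k})$. One may also take $\rho=O(n)$.
\end{proposition}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:flat}]
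Let $k=n(m+1)+1$, take $\rho\ge1$ from Proposition~\ref{prop:linear}, and set $\kappa=4\rho$. Let $K$ be full-dimensional and $S_\kappa$-free. By continuity and homogeneity, $\|x\|\ge\kappa\|y\|$ on the cone generated by $K$. For $(x,y)\in K$, consider the compact convex set
\[
  \{(\lambda,A)\st\|\lambda\|\le\tfrac14,\ \|A\|\le\tfrac14,\ \|y-Ax\|\le\lambda^\T x\}\subseteq\RR^{n(m+1)}.
\]
Any $k$ of these sets intersect, by Proposition~\ref{prop:linear} applied to the points $(x,\kappa y)$. By Helly's theorem, all of them have a common point $(\lambda,A)$. Here $\lambda\ne0$, because $K$ is full-dimensional. Lemma~\ref{lem:soc} finishes the proof.
\end{proof}

\subsection{The lower bounds}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:flat}]
Let $\kappa>\Flt(n,m)$, $\kappa'>\kappa$ and $d=\min\{n,m\}$. The convex hull of the points $(\kappa'e_i,\pm e_i)$, $i\le d$, misses $S_\kappa$, so it lies in some $C_T$. The quadratic form $L(v)=[w,w]$ is non-negative at these points. Summing over them,
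\[
  \kappa'^2\sum_{i\le d}L(e_i,0)+\sum_{i\le d}L(0,e_i)\ge0.
\]
Now $L\le q$, and $L$ has only one positive eigenvalue. So the first sum, which is the trace of a restriction of $L$, is at most $1$. The second is at most $-d$. Thus $\kappa'\ge\sqrt d$, which proves the first bound.

For the second bound, let $k=n+m$. We need vectors $z_1,\dots,z_k\in\RR^m$ with
\begin{equation}\label{eq:random}
  \|z_i\|\le3\sqrt m,\qquad\max_iz_i^\T g\ge\tfrac12\sqrt{\ln k}\,\|g\|\quad\text{for all } g\in\RR^m.
\end{equation}
Take independent standard Gaussian vectors. The first property fails with probability at most $ke^{-2m}\le e^{-m}$. For a fixed unit vector $g$ and large $k$, we have $\Pr(z_i^\T g\ge\sqrt{\ln k})\ge k^{-2/3}$. So $\max_iz_i^\T g<\sqrt{\ln k}$ has probability at most $\exp(-k^{1/3})\le\exp(-m^{4/3})$. The unit sphere has a $1/(6\sqrt m)$-net with at most $(1+12\sqrt m)^m$ points, and passing to the net costs at most $1/2$. A union bound gives \eqref{eq:random} for large $m$.

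By \eqref{eq:random}, the map $(t,g)\mapsto(t+z_i^\T g)_i$ is injective. Every $u\in\RR^k$ can thus be written uniquely as $u=(t+z_i^\T g)_i+h$, with $h$ in the $(n-1)$-dimensional orthogonal complement of the range. We identify $\RR^k$ with $\RR^{n+m}$ through
\[
  x=(\alpha t,\beta h),\qquad y=g,\qquad\text{where }\alpha=4\kappa/\sqrt{\ln k}\text{ and }\beta>0.
\]
If $u$ is in the standard simplex and $h=0$, then $t\ge\frac12\sqrt{\ln k}\|g\|$ and $t>0$. Hence $\|x\|>\kappa\|y\|$. By compactness, the whole simplex misses $S_\kappa$ when $\beta$ is large. It therefore lies in some $\inte C_T$.

Let $w(u)$ be the $w$-component of $Tu$, and let $\mathbf 1$ be the all-ones vector. After a Lorentz transformation we may assume $\bar w(\mathbf 1)=0$. Then $w_0(\mathbf 1)^2\le q(\mathbf 1)=\alpha^2$. For $u=(z_i^\T g)_i$ we have $-\|g\|^2=q(u)\ge-\|\bar w(u)\|^2$. So all $m$ singular values of $\sum_i\bar w(e_i)z_i^\T$ are at least $1$, and
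\[
  m\le\Big\|\sum_i\bar w(e_i)z_i^\T\Big\|_*\le3\sqrt m\sum_iw_0(e_i)=3\sqrt m\,w_0(\mathbf 1)\le3\sqrt m\,\alpha.
\]
This says that $\kappa\ge\frac1{12}\sqrt{m\ln k}$.
\end{proof}

\subsection{Non-homogeneous quadratics}

The enlarged sets of \cite[Section 5]{MS} live in a hyperplane $a^\T x+d^\T y=-1$. In whichever diagonalization they are built, they depend on $x$ only through $\lambda^\T x$ and $a^\T x$. The closed cone generated by such a set is therefore a free set with a lineality space of dimension at least $n-2$. For such cones the flatness constant does not depend on the dimension.

\begin{proposition}\label{prop:nonhomo}
There is an absolute constant $\kappa_0$ with the following property. Every full-dimensional closed $S_{\kappa_0}$-free convex cone $K$ whose lineality space has dimension at least $n-2$ is contained in some $C_T$.
\end{proposition}

\begin{proof}
We have $\|x\|\ge\kappa_0\|y\|$ on $K$. So the lineality space contains a graph $\{(x,Bx)\st x\in U\}$ with $\dim U=n-2$ and $\|B\|\le1/\kappa_0$. Extend $B$ by zero on $U^\perp$, and let $\Pi$ be the orthogonal projection onto the plane $U^\perp$. If $(x,y)\in K$, then $(\Pi x,y-Bx)\in K$, and hence $\kappa_0\|y-Bx\|\le\|\Pi x\|$.

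Apply Proposition~\ref{prop:linear}, with $n=2$ and $\rho=O(1)$, to finitely many of the points $(\Pi x,\kappa_0(y-Bx))$. By compactness, there are $\lambda$ and $A$ of norm $O(1/\kappa_0)$ such that $\|y-Bx-A\Pi x\|\le\lambda^\T x$ on all of $K$. As before $\lambda\ne0$, and Lemma~\ref{lem:soc} applies once $\kappa_0$ is large enough.
\end{proof}

Thus the best bound from the cones $C_T$ is at least as good as that of any set of \cite{MS}, with or without asymptotes, built for the constraint relaxed by $\kappa_0$.

\section{Summary and future work}\label{sec:summary}

We have shown that the transformation in the construction of Mu\~noz and Serrano can be optimized to global optimality in polynomially many Newton steps. Doing so gives a worst-case guarantee against all quadratic-free sets, which no fixed transformation has. The order of this guarantee is $\sqrt{\min\{n,m\}}$, up to a logarithmic term that cannot be removed in general.

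Three questions remain. The first is whether one can optimize exactly over the enlarged sets of the non-homogeneous case. The second is whether $\Flt(n,n)=\Theta(\sqrt n)$. The third is computational. We made no attempt to optimize the iteration bound, and every iterate already yields a valid cut from a cone in closed form. It would be useful to know how much of the gain a few Newton steps capture in practice.

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:derivatives}]
Let $\beta=[\hat w,b]$. From \eqref{eq:flow} we get $\varphi'=-\beta$ and
\[
  \hat w'=b-\beta\hat w,\qquad a'=D^*b-\beta a,\qquad b'=-Da-\beta b.
\]
Since $[\hat w,Da]=\|a\|^2$,
\[
  \varphi''=-\beta'=\|a\|^2+2\beta^2-[b,b]=\|a\|^2+|b|_w^2.
\]
Differentiating once more,
\[
  \varphi'''=4[Da,b]-6\beta\varphi''+4\beta^3.
\]
As $\beta^2\le\varphi''$, we have $|6\beta\varphi''-4\beta^3|\le2\sqrt2\,(\varphi'')^{3/2}$. With $\nu=\nu(D)$,
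\[
  |Da|_w^2=2\|a\|^4-a^\T D^*Da\le\|a\|^2(2\varphi''+\nu^2).
\]
Using \eqref{eq:local} and $2\|a\|\,|b|_w\le\varphi''$, we obtain $4|[Da,b]|\le2\varphi''(\sqrt{2\varphi''}+\nu)$. The lemma follows because $4\sqrt2\le6$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
\emph{Duality.} We have
\[
  \max_i\big(\|y_i-Ax_i\|-\lambda^\T x_i\big)=\max_{u,z}\sum_i\big(z_i^\T(y_i-Ax_i)-u_i\lambda^\T x_i\big),
\]
where $u$ ranges over the standard simplex and $\|z_i\|\le u_i$. By the minimax theorem, it suffices to show that every such $(u,z)$ satisfies
\begin{equation}\label{eq:dual}
  \sum_iz_i^\T y_i\le\rho\,(\alpha+\|Z\|_*),\qquad\text{where }\alpha=\Big\|\sum_iu_ix_i\Big\|,\quad Z=\sum_ix_iz_i^\T.
\end{equation}
We discard the indices with $u_i=0$, and those with $x_i=0$, for which also $y_i=0$. Multiplying $(x_i,y_i)$ by $u_i$ and dividing $z_i$ by it, we may assume $u_i=1$ and $\|z_i\|\le1$.

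Let $X$ and $Y$ be the matrices with columns $x_i$ and $y_i$. Applying the hypothesis to $f+t\mathbf 1$ and to $\mathbf 1$ gives
\begin{equation}\label{eq:shift}
  \|Yf\|\le\|Xf\|+2t\alpha\qquad\text{whenever } t\ge0\text{ and } f\ge-t\mathbf 1.
\end{equation}

\emph{The bound in terms of $m$.} Let $\xi$ be uniform in $\{\pm1\}^m$ and $f_i=z_i^\T\xi$. Then $Xf=Z\xi$, and $\EE\max_i|f_i|\le\sqrt{2\ln2k}$ by the standard sub-Gaussian bound. By \eqref{eq:shift},
\[
  \sum_iz_i^\T y_i=\EE\,\xi^\T Yf\le\sqrt m\,\big(\|Z\|_*+2\alpha\sqrt{2\ln2k}\big).
\]

\emph{The bounds in terms of $n$.} Fix $\bar\alpha>\alpha$ and let $\eta=\bar\alpha^2/n$. Choose weights $\omega_i>0$ minimizing
\[
  \ln\det W+\sum_i\omega_i,\qquad\text{where } W=\eta I+\sum_ix_ix_i^\T/\omega_i.
\]
A minimizer exists, since this function tends to infinity when some $\omega_i$ tends to $0$ or to $\infty$. Stationarity says that the vectors $\hat x_i=W^{-1/2}x_i/\omega_i$ have unit length. Moreover,
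\begin{equation}\label{eq:lewis}
  \sum_i\omega_i\hat x_i\hat x_i^\T=I-\eta W^{-1}\preceq I,\qquad\text{and hence}\quad\sum_i\omega_i\le n.
\end{equation}
Define $H:\RR^n\to\RR^k$ by $(Hg)_i=\hat x_i^\T W^{-1/2}g$. Then $XH=I-\eta W^{-1}$ and $\|Hg\|_\infty\le\|g\|/\sqrt\eta$. So \eqref{eq:shift} gives $\|YH\|\le1+2\sqrt n$.

For $s>0$, let $P_i$ be independent Poisson variables of mean $s\omega_i$, centered by subtracting this mean. Put
\[
  \zeta_i=\frac{P_i}{s\omega_i}\ge-1,\qquad\xi=\sum_iP_iz_i,\qquad f=\zeta-HX\zeta.
\]
Then $\EE\,\zeta_i\xi=z_i$, and therefore
\[
  \sum_iz_i^\T y_i=\EE\,\xi^\T Y\zeta=\EE\,\xi^\T Yf+\tr(YHZ).
\]
By \eqref{eq:lewis}, $\EE\|\xi\|^2\le sn$. The covariance of $X\zeta$ is at most $W/s$, and $Xf=\eta W^{-1}X\zeta$. Thus $\EE\|Xf\|^2\le\eta n/s=\bar\alpha^2/s$. Finally, $f\ge-t\mathbf 1$ for $t=1+\max\{0,\max_i(HX\zeta)_i\}$. By \eqref{eq:shift} and the Cauchy--Schwarz inequality,
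\begin{equation}\label{eq:final}
  \sum_iz_i^\T y_i\le\sqrt n\,\bar\alpha+2\alpha\sqrt{sn\,\EE t^2}+(1+2\sqrt n)\|Z\|_*.
\end{equation}

It remains to bound $t$. We have $s(HX\zeta)_i=\sum_jP_j\,\hat x_i^\T\hat x_j$. Since $e^\theta-1-\theta\le\theta^2$ for $|\theta|\le1$, the Poisson moment generating function and \eqref{eq:lewis} give
\[
  \EE\exp\big(s(HX\zeta)_i\big)\le\exp\Big(s\sum_j\omega_j(\hat x_i^\T\hat x_j)^2\Big)\le e^s.
\]
For $s=\ln2k$, Markov's inequality and a union bound give $\Pr(t>3+\tau)\le2^{-\tau}$ for all $\tau\ge0$. So $\EE t^2=O(1)$. For $s=1$, we instead use $t\le1+\|\sum_jP_j\hat x_j\|$, which gives $\EE t^2\le(1+\sqrt n)^2$. Letting $\bar\alpha\downarrow\alpha$ in \eqref{eq:final} proves \eqref{eq:dual} with $\rho=O(\sqrt{n\ln2k})$ and with $\rho=O(n)$, respectively.
\end{proof}

\end{document}
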